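# ON THE COMPLEXITY OF THE DISTANCE BETWEEN TWO SMOOTH CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many line intersections and boundary normals are needed to compute the distance between two smooth convex bodies in high dimension. Suppose that a ball of known radius $r_i$ rolls freely inside the $i$th body, and that an interior point and a diameter bound $D_i$ are given. An accelerated ball algorithm attains accuracy $\epsilon\le\min\{D_1,D_2\}$ with
$$O\Big(\big(\tfrac{D_i}{r_i}\log\tfrac{2D_i}{\epsilon}\big)^{2/3}+\tfrac{D_i}{\sqrt{r_i\epsilon}}\Big)$$
queries to the $i$th body, regardless of the other body, the distance, and the dimension. When $D_i/r_i$ and $D_i/\epsilon$ exceed absolute constants and the dimension is large enough, this is optimal up to a constant factor, even among randomized algorithms. If both bodies have inner rolling radius $r$ and outer rolling radius $R$, and $\epsilon\le r$, then $O(\sqrt{R/r}\log(2R/\epsilon))$ queries suffice. This too is optimal when $R/r$ and the dimension are large.

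**Key words.** distance, convex body, ball approximation, acceleration, oracle complexity

**AMS subject classifications.** 65K05, 68Q25, 90C25, 90C60

## 1. Introduction.

The distance $d$ between two convex bodies $K_1,K_2\subset\mathbb R^n$ is the optimal value of

$$\begin{array}{rl}\min&\|x-y\|\\ \text{subject to}&x\in K_1,\ y\in K_2,\end{array}\tag{1.1}$$

in the Euclidean norm. A feasible pair with $\|x-y\|\le d+\epsilon$ will be called an *$\epsilon$-solution*.

For ellipsoids, Lin and Han [7] solve (1.1) by inscribing a tangent ball in each body, joining the centers, and moving the points of tangency to where this segment crosses the boundaries. They prove convergence, report that it slows down for small, thin, distant bodies, and ask for an acceleration.

Their iteration needs only inscribed balls and one simple operation. Call a body *$r$-smooth* if it is the sum of a compact convex set and a ball of radius $r$. A *probe* of the body takes a line and returns its intersection with the body, together with the outer unit normals at the endpoints. An ellipsoid with semiaxes in $[b,a]$ is $(b^2/a)$-smooth, and probing it takes a few matrix-vector products. We find the best acceleration that these means allow.

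THEOREM 1.1. *Let $K_i$ be $r_i$-smooth with diameter at most $D_i$, for $i=1,2$. Let these numbers and an interior point of each body be given. For $0<\epsilon\le\min\{D_1,D_2\}$, put*

$$T_i:=\left(\frac{D_i}{r_i}\log\frac{2D_i}{\epsilon}\right)^{2/3}+\frac{D_i}{\sqrt{r_i\epsilon}}.$$

(a) *A deterministic algorithm finds an $\epsilon$-solution with $O(T_1)$ probes of $K_1$ and $O(T_2)$ probes of $K_2$.*

(b) *Suppose that $D_i\ge4r_i$, $\epsilon\le2^{-16}D_i$, and $n$ is sufficiently large in terms of these parameters. A randomized algorithm that estimates $d$ within $\epsilon$, with probability at least $2/3$ on every such pair, makes $\Omega(T_i)$ probes of $K_i$ in the worst case. This holds even if the other body is a known ball.*

All implied constants in this paper are absolute. The algorithm stores $O(1)$ vectors and does $O(n)$ further work per probe.

The theorem has two consequences. First, each body is charged only for its own shape: neither a thin partner nor a large or small distance increases its bound. Second, the square-root law of accelerated methods fails for smooth sets. At a fixed small relative accuracy the cost is of order $(D/r)^{2/3}$, whereas the analogy with smooth functions suggests $(D/r)^{1/2}$.

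The square root returns when the boundaries are also curved from below. Call an $r$-smooth body *$(r,R)$-round* if, for every boundary point $z$ with outer unit normal $u$, it lies in the ball of radius $R$ about $z-Ru$. The ellipsoid above is round with $R=a^2/b$.

THEOREM 1.2. *Let both bodies be $(r,R)$-round, with $r$, $R$, and interior points given, and let $0<\epsilon\le r$. A deterministic algorithm finds an $\epsilon$-solution with $O(\sqrt{R/r}\,\log(2R/\epsilon))$ probes. If $R\ge2^{12}r$ and $n$ is sufficiently large, this order is necessary in the sense of Theorem* 1.1(b).

The closest earlier work is that of Liu and Grimmer [8], continued in [14]. Using line searches and normals, they obtain the rate $O(\epsilon^{-1/2})$ over smooth sets and accelerated linear convergence over round ones. They work with gauges about fixed interior points, and their constants depend on those points. For a point at depth $r$, their smoothness bound for the squared gauge is of order $D^2/r^4$ [8, Corollary 14]. We let the interior points move and obtain the sharp dependence on the geometry.

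Luner and Grimmer [9] give a minimax optimal separating hyperplane method for finding a point of one set. Pokutta [13] studies smooth sets under a linear minimization oracle, where smoothness gives no acceleration. For ellipsoids there is also the alternating direction method of [3], and for smooth functional constraints the moving balls method of [1].

We borrow several ideas. Our potential functions are Nesterov's estimate sequences [12]. The exponent $2/3$ is known for a different problem, minimizing a function with an oracle that optimizes over small balls [2]. Our count of obstructed steps resembles the movement bounds used there and in [10]. Running two oracles at different speeds is the idea of gradient sliding [6]; see also [5]. The lower bounds adapt the chains of Nemirovski and Yudin [11], their smoothing in [4], and the random rotation in [15].

Section 2 presents the algorithm, section 3 estimates its individual steps, and section 4 proves Theorem 1.1(a). Round bodies are treated in section 5 and the lower bounds in section 6. Section 7 discusses limitations. The appendix proves the geometric lemma behind the lower bounds.

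## 2. The algorithm.

We write $B(c;r)$ for a closed ball, and a bar marks the value of a quantity after an update. If $K=C+B(0;r)$, we call $C$ the *core* of $K$ and its points *centers*. Such a body is also smooth for any smaller radius, with a larger core. Every probe that meets $K$ supplies a center.

LEMMA 2.1. *At a boundary point $z$ of $K=C+B(0;r)$, the outer unit normal $u$ is unique. The point $c':=z-ru$ belongs to $C$, and*

$$u^T(p-c')\le0\qquad(p\in C).\tag{2.1}$$

*If $K$ is $(r,R)$-round, the right side may be replaced by $-\|p-c'\|^2/(2R)$.*

*Proof.* Write $z=c+w$ with $c\in C$ and $\|w\|\le r$. Any outer unit normal satisfies $u^T(p+ru)\le u^Tz$ for all $p\in C$. Taking $p=c$ forces $w=ru$, which gives the first assertions. In the round case, $B(p;r)\subset B(z-Ru;R)$ gives $\|p-c'+(R-r)u\|\le R-r$. Squaring and using (2.1), we get $\|p-c'\|^2\le-2Ru^T(p-c')$. □

Let $\ell^*$ be the distance between the cores $C_1$ and $C_2$. Then $d=\max\{\ell^*-r_1-r_2,0\}$. It therefore suffices to find a common point of the bodies, or centers with $\|c_2-c_1\|\le\ell^*+\epsilon$. In the latter case a nearest pair of the balls $B(c_i;r_i)$ is an $\epsilon$-solution.

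An accelerated method first moves a fraction $\tau$ of the way from its current point $c$ to an auxiliary point $v$. In a thin body this move may run into the boundary. We then use the normal at the obstruction to correct $v$.

**Extrapolation** from $(c,v)$ with step $\tau$, where $c\in C$ and $0<\tau\le1/4$. If $v=c$, return $y=\hat c=c$. Otherwise probe the ray from $c$ through $v$, obtaining its exit point $z=c+t(v-c)$ and the normal $u$.

- If $t<2\tau$, replace $v$ by $v-hu$, where $h:=r/(2\tau)$, and start again. We call this a *cut* of *weight* $h^2/2$.
- If $t\ge2\tau$, return $y=c+\tau(v-c)$ and $\hat c=y-(\tau/t)ru$.

The point $\hat c$ lies on $[c,z-ru]$. Hence $\hat c\in C$, $\|y-\hat c\|\le r/2$, and $B(y;r/2)\subset K$. An extrapolation may be followed by a step in a prescribed direction.

**Ball step** along a unit vector $f$. Probe the ray from $y$ along $f$, obtaining $z=y+sf$ and the center $c'=z-ru$. Note that $s\ge r/2$.

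- If $s\le2r$, return $\bar c=c'$ and $G=(y-c')/s$.
- If $s>2r$, return $\bar c=\hat c+(2r/s)(c'-\hat c)$ and $G=-f$.

In both cases $\bar c\in C$. The vector $G$ will play the role of a gradient.

The main iteration treats the body with the larger rolling radius as *slow* and the other as *fast*. In each round we predict where the fast center will arrive and freeze a direction $g$ accordingly. The fast body takes many ball steps along $-g$. Meanwhile its auxiliary point is pulled toward an *anchor* $q$, which keeps the prediction accurate. The slow body then takes one step toward the new fast center.

**Algorithm 1.**

*Initiation.* Body 1 is slow, and $r_2\le\delta r_1$ with $\delta:=1/2000$. Centers $c_1,c_2$ and numbers $0<\epsilon\le\rho$ are given. Set $v_1=c_1$, $v_2=q=c_2$, $A=\rho$, and $\Lambda=\log(4\rho/\epsilon)$. For the current value of $A$, define

$$\tau(\sigma):=\min\left\{\frac14,\ \left(\frac{\Lambda\sigma^2}{\rho^2}\right)^{1/3},\ \frac14\sqrt{\frac\sigma A}\right\}.$$

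*General steps.* A round consists of the following.

1. Stop if $A\ge4\rho^2/\epsilon$ or $\|c_2-c_1\|\le r_1+r_2$. Otherwise put
$$\tau_1=\tau(\delta r_1),\quad\tau_2=\tau(r_2),\quad\bar A=\frac A{1-\tau_1},\quad a=\tau_1\bar A,\quad M=\left\lceil\frac{2\tau_1}{\tau_2}\right\rceil,\quad b=\frac aM,$$
and $A_j=A+jb$. Thus $A_M=A+a=\bar A$.
2. Extrapolate in $K_1$ from $(c_1,v_1)$ with step $\tau_1$ to get $y_1$. Put $\hat y=(1-\tau_1)c_2+\tau_1q$, and choose a unit vector $g$ with $\hat y-y_1=\|\hat y-y_1\|g$.
3. Put $c^0=c_2$. For $j=1,\dots,M$, extrapolate in $K_2$ from $(c^{j-1},v_2)$ with step $b/A_j$ to get $y^j$, take a ball step along $-g$ to get $c^j$ and $G^j$, and set
$$x^j=v_2-bG^j,\qquad v_2\leftarrow\left(1-\frac1M\right)x^j+\frac1Mq.$$
Afterwards put $\bar c_2=c^M$ and $\bar q=\frac1M\sum_jx^j$.
4. Probe $K_1$ from $y_1$ toward $\bar c_2$. If $\bar c_2\in K_1$, stop with this common point. Otherwise let $z$ be the exit point and $u$ its normal, and put
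$$\bar c_1=z-r_1u,\qquad\bar v_1=v_1+a(g-u).$$

The definition of $\tau(\cdot)$ gives $1\le\tau_1/\tau_2\le\delta r_1/r_2$. Also $2\le M\le3\tau_1/\tau_2$ and $\bar A\le4A/3$. Consequently

$$\frac b{A_j}\le\frac bA\le\tau_2,\qquad b^2\le\frac{r_2A}{16},\qquad a^2+16Mr_2\bar A\le\left(\frac1{12}+48\right)\delta r_1\bar A\le\frac{r_1\bar A}{32}.\tag{2.2}$$

Algorithm 1 can also be run with one body *at rest*. That body is labeled 2, its core is replaced by $\{c_2\}$, and step 3 is omitted, so that $c_2=v_2=q$ throughout. It receives no probes, and no relation between the radii is needed.

Algorithm 1 uses one length scale $\rho$ for both bodies. The complete method first reduces the larger diameter to the scale of the smaller one.

**Algorithm 2.**

*Initiation.* Label the bodies so that $D_1\le D_2$. Choose a body with the larger radius as the slow one, and multiply the other radius by $\delta$. Cores now refer to these radii. Obtain centers $c_1,c_2$ by one probe from each interior point, and put $\epsilon'=\epsilon/4$.

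*General steps.* Each call of Algorithm 1 uses accuracy $\epsilon'$ and its own labeling. We stop whenever a common point is found.

1. Run Algorithm 1 with $K_1$ at rest and $\rho=D_2$. Let $\ell=\|c_2-c_1\|$ afterwards.
2. If $\ell\epsilon'\ge D_1^2$, run it with $K_2$ at rest and $\rho=D_1$. Otherwise run it with both bodies moving and $\rho=3D_1$.

## 3. Estimates for the individual steps.

A cut moves the auxiliary point closer to every center.

LEMMA 3.1. *At a cut, $c'=z-ru$ satisfies $u^T(v-c')\ge h$. For every $p\in C$, the cut decreases $\frac12\|v-p\|^2$ by at least its weight.*

*Proof.* By (2.1), $u^T(z-c)\ge r$, so $u^T(v-c)\ge r/t$. Since $t<2\tau<1$,
$$u^T(v-c')=(1-t)u^T(v-c)+r\ge r/t\ge h.$$
By (2.1) again, $u^T(v-p)\ge h$. Therefore $\|v-hu-p\|^2\le\|v-p\|^2-h^2$. □

A ball step behaves like a projected gradient step of length about $r$.

LEMMA 3.2. *A ball step satisfies $\|\bar c-y\|\le3r\|G\|$ and*

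$$f^T(p-\bar c)\le G^T(y-p)-\frac r2\|G\|^2\qquad(p\in C).$$

*Proof.* If $s\le2r$, then $\bar c=y-sG$ and $G+f=(r/s)u$. Hence (2.1) gives
$$f^T(p-\bar c)\le G^T(\bar c-p)=G^T(y-p)-s\|G\|^2,$$
and both claims follow from $r/2\le s\le2r$.

If $s>2r$, then $\bar c-y-2rf$ is a convex combination of $\hat c-y$ and $-ru$, so its norm is at most $r$. Thus $\|\bar c-y\|\le3r$ and $f^T(\bar c-y)\ge r$. Since $G=-f$ is a unit vector, the claims follow. □

The next lemma makes the two speeds compatible. It shows that step 3 gains an amount $E/4$, and that the same quantity $E$ controls the prediction error.

LEMMA 3.3. *Fix $p_2\in C_2$ and put $V_2=\frac12\|v_2-p_2\|^2+\frac12\|q-p_2\|^2$. Let $Z_2$ be the total weight of the cuts in step* 3*, and let*
$$e:=\bar c_2-\hat y,\qquad X:=\bar A\bar c_2-Ac_2-ap_2.$$
*There is a number $E\ge0$ such that*

$$g^TX\le V_2-\bar V_2-Z_2-\frac E4,\qquad\bar A\|e\|^2\le\frac{r_1E}{32}.\tag{3.1}$$

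*Proof.* Let $E=E_1+E_2$, where
$$E_1=\frac1M\sum_j\|x^j-q\|^2,\qquad E_2=r_2\sum_jA_j\|G^j\|^2.$$
Write $\phi(x)=\frac12\|x-p_2\|^2$, and let $v^j$ be the value of $v_2$ after the $j$th extrapolation. Then $A_jy^j=A_{j-1}c^{j-1}+bv^j$. Apply Lemma 3.2 with $f=-g$ and $p=(A_{j-1}c^{j-1}+bp_2)/A_j$. With (2.2), this gives

$$\begin{aligned}g^T(A_jc^j-A_{j-1}c^{j-1}-bp_2)&\le b(G^j)^T(v^j-p_2)-\tfrac12r_2A_j\|G^j\|^2\\&\le\phi(v^j)-\phi(x^j)-\tfrac14r_2A_j\|G^j\|^2.\end{aligned}$$

Because $M\ge2$, the subsequent pull toward $q$ produces a point $v_2$ with
$$\phi(v_2)\le\phi(x^j)+\frac{\phi(q)-\phi(x^j)}M-\frac{\|x^j-q\|^2}{4M}.$$
Sum both inequalities over $j$. Lemma 3.1 accounts for the cuts, and convexity gives $\phi(\bar q)\le\frac1M\sum_j\phi(x^j)$. The result is the first part of (3.1).

For the second part, $\bar A\hat y=Ac_2+aq$ and $v^j=x^j+bG^j$ give
$$\bar Ae=b\sum_j(x^j-q)+\sum_j\left(b^2G^j+A_j(c^j-y^j)\right).$$
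By Lemma 3.2 and (2.2), the $j$th term of the last sum has norm at most $4r_2A_j\|G^j\|$. The Cauchy–Schwarz inequality yields
$$\bar A\|e\|\le a\sqrt{E_1}+4\sqrt{Mr_2\bar AE_2}\le\sqrt{(a^2+16Mr_2\bar A)E}.$$
Now use (2.2). □

When body 2 is at rest, (3.1) holds trivially with $e=X=0$ and $E=Z_2=0$, and we still have $a^2\le r_1\bar A/32$.

Finally, we record how a prediction error affects a direction. If $Y=\|Y\|g$ with $\|g\|=1$, and $W\ne0$, then

$$\left\|g-\frac W{\|W\|}\right\|\le\frac{2\|W-Y\|}{\|W\|}.\tag{3.2}$$

Indeed, $\|W\|g-W=(\|W\|-\|Y\|)g+(Y-W)$.

## 4. Convergence analysis.

Let $(p_1,p_2)$ be a nearest pair of the cores in Algorithm 1. We follow the nonnegative potential

$$\Phi:=A(\|c_2-c_1\|-\ell^*)+\frac12\|v_1-p_1\|^2+V_2.$$

Let $Z_i$ be the total weight of the cuts made in $K_i$ during one round.

LEMMA 4.1. *A completed round satisfies $\bar\Phi\le\Phi-Z_1-Z_2$. A round that stops in step* 4 *satisfies $Z_1\le\Phi$ and $Z_2\le5\Phi$.*

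*Proof.* In this proof $v_1$ denotes the value after step 2, so that $\bar Ay_1=Ac_1+av_1$.

Consider a completed round. Put $W=\bar c_2-y_1$ and $g'=W/\|W\|$. The exit point is $z=y_1+sg'$ with $r_1/2\le s<\|W\|$, and hence
$$\|\bar c_2-\bar c_1\|\le\|W\|-s+r_1.$$
Inequality (2.1) at the center $(1-\tau_1)c_1+\tau_1p_1$ reads
$$\tau_1u^T(p_1-v_1)\le su^Tg'-r_1=s-r_1-\frac s2\|u-g'\|^2.$$
Moreover, $\|W\|=g^TW+\frac12\|W\|\|g-g'\|^2$ and
$$\bar AW=X+A(c_2-c_1)+a(p_2-p_1)-a(v_1-p_1).$$
Combining these four relations, we obtain

$$\begin{aligned}\bar A(\|\bar c_2-\bar c_1\|-\ell^*)\le{}&A(\|c_2-c_1\|-\ell^*)+g^TX+a(u-g)^T(v_1-p_1)\\&+\tfrac12\bar A\|W\|\|g-g'\|^2-\tfrac14\bar Ar_1\|u-g'\|^2.\end{aligned}\tag{4.1}$$

The update of $v_1$ gives
$$a(u-g)^T(v_1-p_1)\le\tfrac12\|v_1-p_1\|^2-\tfrac12\|\bar v_1-p_1\|^2+a^2\|u-g'\|^2+a^2\|g-g'\|^2.$$
Insert this in (4.1) and recall that $a^2\le r_1\bar A/32$. The terms in $\|u-g'\|^2$ have a nonpositive sum. Since $W-(\hat y-y_1)=e$, inequalities (3.2) and (3.1) bound the terms in $\|g-g'\|^2$ by
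$$\bar A\|W\|\|g-g'\|^2\le\frac{4\bar A\|e\|^2}{\|W\|}\le\frac{8\bar A\|e\|^2}{r_1}\le\frac E4.$$
This is canceled by the term $-E/4$ in the bound (3.1) for $g^TX$. Applying Lemma 3.1 to the cuts of step 2 completes the first claim.

Now suppose that the round stops in step 4. Lemma 3.1 gives $Z_1\le\Phi$. Let $g^*=(p_2-p_1)/\ell^*$, or $g^*=0$ if $\ell^*=0$. The linear function $(g^*)^Tx$ is minimized over $C_2$ at $p_2$ and maximized over $C_1$ at $p_1$. Therefore
$$(g^*)^TX\ge-A(g^*)^T(c_2-p_2)\ge-A(\|c_2-c_1\|-\ell^*)\ge-\Phi.$$
To compare $g$ with $g^*$, put $Y=(1-\tau_1)(c_2-c_1)+\tau_1(p_2-p_1)$. As the round passed step 1, $\|Y\|\ge(1-2\tau_1)\|c_2-c_1\|\ge r_1/2$. Also
$$\|Y\|-(g^*)^TY\le\Phi/A,\qquad\|\hat y-y_1-Y\|\le2\tau_1\sqrt\Phi.$$
The first inequality bounds the distance from $Y/\|Y\|$ to $g^*$. The second, with (3.2), bounds its distance to $g$. Thus
$$\|g-g^*\|\le2\sqrt{\frac\Phi{Ar_1}}+\frac{8\tau_1\sqrt\Phi}{r_1}\le4\sqrt{\frac\Phi{Ar_1}}.$$
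Since $X=\bar Ae+a(q-p_2)$, we have $\|X\|\le\sqrt{r_1\bar A/32}\,(\sqrt E+\sqrt{2\Phi})$. It follows that
$$-g^TX\le\Phi+\sqrt\Phi\,(\sqrt E+\sqrt{2\Phi})\le4\Phi+E/4.$$
Now (3.1) gives $Z_2\le V_2+4\Phi\le5\Phi$. □

THEOREM 4.2. *Suppose that the initial centers satisfy $\|c_i-p_i\|\le\rho$ for some nearest pair of the cores. Then Algorithm* 1 *finds a common point of the bodies or centers with $\|c_2-c_1\|\le\ell^*+\epsilon$. The number of probes of each moving body $K_i$ is*

$$O\left(\Lambda+\left(\frac{\rho\Lambda}{r_i}\right)^{2/3}+\frac\rho{\sqrt{r_i\epsilon}}\right).\tag{4.2}$$

*Proof.* Each extrapolation terminates by Lemma 3.1. Initially $\Phi\le2\rho^2+\frac32\rho^2\le4\rho^2$, and Lemma 4.1 preserves this bound. So $A\ge4\rho^2/\epsilon$ implies the stated accuracy. The other stopping rules give a common point.

In each round, $\tau_1\le\log(\bar A/A)$ and $\tau_1\sqrt A\le2(\sqrt{\bar A}-\sqrt A)$. Since $\bar A\le16\rho^2/(3\epsilon)$, summing over the rounds gives
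$$\sum\tau_1=O(\Lambda),\qquad\sum\tau_1\sqrt A=O(\rho/\sqrt\epsilon).$$
Hence, for any $\sigma>0$,
$$\sum\frac{\tau_1}{\tau(\sigma)}\le\sum\tau_1\left(4+\left(\frac{\rho^2}{\Lambda\sigma^2}\right)^{1/3}+4\sqrt{\frac A\sigma}\right)=O\left(\Lambda+\left(\frac{\rho\Lambda}\sigma\right)^{2/3}+\frac\rho{\sqrt{\sigma\epsilon}}\right).$$
For $\sigma=\delta r_1$ the left side is the number of rounds. For $\sigma=r_2$ it is at least $\frac13\sum M$. Thus (4.2) bounds the probes that do not lead to cuts.

By Lemma 4.1, all cuts together have weight at most $28\rho^2$. Every extrapolation in $K_i$ has step at most $(\Lambda r_i^2/\rho^2)^{1/3}$, so each of its cuts has weight at least
$$\frac{r_i^2}8\left(\frac{\rho^2}{\Lambda r_i^2}\right)^{2/3}=\frac{\rho^2}{8}\left(\frac{\rho\Lambda}{r_i}\right)^{-2/3}.$$
There are therefore $O((\rho\Lambda/r_i)^{2/3})$ cuts in $K_i$. □

*Proof of Theorem* 1.1(a). We use the labels of Algorithm 2 and may assume that no common point is found. Let $(p_1,p_2)$ be a nearest pair of the cores. Theorem 4.2 applies to the calls with one body at rest, because $\rho$ then bounds the diameter of the moving body.

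After step 1, let $w$ be the projection of $c_1$ onto $C_2$, and put $\ell_0=\|w-c_1\|$. Then $\ell_0\le\ell\le\ell_0+\epsilon'$.

Suppose first that $\ell\epsilon'<D_1^2$. The projection inequality gives $\|c_2-w\|^2\le\ell^2-\ell_0^2\le2D_1^2$. Projections are nonexpansive, so $\|w-p_2\|\le\|c_1-p_1\|\le D_1$. Hence $\|c_2-p_2\|\le3D_1$, and Theorem 4.2 applies to the second call.

Suppose next that $\ell\epsilon'\ge D_1^2$. Put $g=(c_2-c_1)/\ell$ and $g_0=(w-c_1)/\ell_0$, with $g_0=0$ if $\ell_0=0$. We have $g_0^T(p-c_1)\ge\ell_0$ for all $p\in C_2$. Taking $p=c_2$ shows that $\|g-g_0\|^2\le2\epsilon'/\ell$. With $x=p_1-c_1$,
$$\|c_2-p_1\|=\|\ell g-x\|\le\ell-g^Tx+\frac{\|x\|^2}{2\ell},\qquad\ell^*\ge g_0^T(p_2-p_1)\ge\ell_0-g_0^Tx.$$
Subtracting gives
$$\|c_2-p_1\|-\ell^*\le\epsilon'+D_1\sqrt{2\epsilon'/\ell}+D_1^2/(2\ell)\le3\epsilon'.$$
The second call therefore ends with $\|c_2-c_1\|\le\ell^*+4\epsilon'$.

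In either case we have an $\epsilon$-solution. Whenever $K_i$ moves, $\rho\le3D_i$, and the radius used is at least $\delta$ times the original $r_i$. Since $\log(2D_i/\epsilon)=O(D_i/\sqrt{r_i\epsilon})$, the bound (4.2) is $O(T_i)$. □

## 5. Round bodies.

Let both bodies be $(r,R)$-round. They can now move at the same speed, by the step of Lin and Han. The new feature is that each cut makes the auxiliary point harder to displace, which limits the number of later cuts.

Give $v_i$ a mass $m_i$, and define the update $U_i(\alpha,G,c)$ by
$$\bar m_i=m_i+\frac\alpha R,\qquad\bar v_i=\frac{m_iv_i+(\alpha/R)c-\alpha G}{\bar m_i}.$$
For every $p$,

$$\frac{m_i}2\|p-v_i\|^2+\alpha G^T(p-v_i)+\frac\alpha{2R}\|p-c\|^2\ge\frac{\bar m_i}2\|p-\bar v_i\|^2-\frac{\alpha^2\|G\|^2}{2m_i}.\tag{5.1}$$

Indeed, the left side is a quadratic with Hessian $\bar m_iI$ and minimizer $\bar v_i$, and the sum of its first two terms is at least $-\alpha^2\|G\|^2/(2m_i)$.

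**Algorithm 3.**

*Initiation.* Obtain centers $c_i$. Set $v_i=c_i$, $m_i=1$, $A=R$, and $\tau=\frac14\sqrt{r/R}$, so that $h=2\sqrt{rR}$.

*General steps.* Repeat the following until $A\ge8R^2/\epsilon$.

1. Extrapolate in each body with step $\tau$ to get $y_i$, performing every cut as $U_i(m_ih,u,z-ru)$.
2. Choose a unit vector $g$ with $y_2-y_1=\|y_2-y_1\|g$. Find the exit points $z_1=y_1+s_1g$ and $z_2=y_2-s_2g$ and their normals $u_1,u_2$. If $s_1+s_2\ge\|y_2-y_1\|$, stop with a common point on $[y_1,y_2]$.
3. Put $\bar c_i=z_i-ru_i$, $G_1=u_1-g$, $G_2=u_2+g$, $\bar A=A/(1-\tau)$, and $a=\tau\bar A$. Perform $U_i(a,G_i,\bar c_i)$ for $i=1,2$.

*Proof of the upper bound in Theorem* 1.2. For a nearest pair $(p_1,p_2)$ of the cores, let
$$\Psi=A(\|c_2-c_1\|-\ell^*)+\sum_i\frac{m_i}2\|v_i-p_i\|^2.$$
Initially $\Psi\le8R^2$, and $m_i\ge A/R$ holds throughout.

Consider steps 2 and 3. For any centers $x_1,x_2$,
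$$\|x_2-x_1\|\ge g^T(x_2-x_1)=\|z_2-z_1\|+\sum_i(G_i-u_i)^T(x_i-z_i).$$
We have $G_i^T(y_i-z_i)=\frac12s_i\|G_i\|^2$ with $s_i\ge r/2$, and $\|z_2-z_1\|+2r\ge\|\bar c_2-\bar c_1\|$. Lemma 2.1 therefore gives
$$\|x_2-x_1\|\ge\|\bar c_2-\bar c_1\|+\sum_i\left(G_i^T(x_i-y_i)+\frac r4\|G_i\|^2+\frac{\|x_i-\bar c_i\|^2}{2R}\right).$$
Add $A$ times this inequality at $x_i=c_i$ to $a$ times it at $x_i=p_i$. Using $\bar Ay_i=Ac_i+av_i$ and (5.1), we get
$$\bar\Psi\le\Psi+\sum_i\left(\frac{a^2}{2m_i}-\frac{\bar Ar}4\right)\|G_i\|^2\le\Psi,$$
because $a^2/(2m_i)\le\bar Ar/24$.

At a cut with $c'=z-ru$, Lemma 2.1 and the first assertion of Lemma 3.1 give
$$u^T(p_i-v_i)+\frac{\|p_i-c'\|^2}{2R}\le-h.$$
By (5.1), the cut lowers $\Psi$ by at least $m_ih^2/2=2m_irR$. It also multiplies $m_i$ by $1+2\sqrt{r/R}$. A $J$th cut in one body is thus possible only if
$$(1+2\sqrt{r/R})^{J-1}\le4R/r.$$
Hence there are $O(\sqrt{R/r}\log(4R/r))$ cuts. There are at most $1+\tau^{-1}\log(8R/\epsilon)$ rounds, after which $\Psi\le8R^2$ gives the required accuracy. Since $\epsilon\le r$, the bound follows. □

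## 6. Lower bounds.

Both lower bounds come from one construction. The core is defined by a chain of constraints, each involving a new random direction. Adding a ball of radius $r$ lets a probe see slightly beyond the first unknown constraint. We space the constraints so that it cannot see the next one.

Write points of $\mathbb R^n$ as $(t,x)\in\mathbb R\times\mathbb R^{n-1}$. Fix $N\ge1$, $S>0$, $\nu\in\{0,1/S\}$, gaps $\Delta_1>\dots>\Delta_{N+1}>0$, and slopes $\sigma_1,\dots,\sigma_N>0$. Put $\sigma_{N+1}=0$ and $b_k=2\Delta_k/\sigma_k$ for $k\le N$. We call these data *admissible* if, for $1\le k\le N$,

$$\Delta_1\le\frac S8,\qquad\sum_{j=1}^Nb_j^2\le S^2,\qquad\frac\nu2\sum_{j=k}^Nb_j^2\le\Delta_k,\tag{6.1}$$

$$\Delta_k-\Delta_{k+1}>r\sigma_k\min\{1,8\sigma_k\}+\frac\nu2b_k^2.\tag{6.2}$$

Given orthonormal vectors $w_1,\dots,w_N\in\mathbb R^{n-1}$, put $w_{N+1}=0$, $o=(-S,0)$, and $x^k=\sum_{j<k}b_jw_j$. For $1\le k\le N+1$, define
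$$\psi_k(t,x)=t+\Delta_k-\sigma_kw_k^Tx+\frac\nu2\left(t^2+\|x-x^k\|^2\right),$$
$$P_k=\{p\in B(o;2S):\psi_1(p)\le0,\dots,\psi_k(p)\le0\},\qquad Q_k=P_k+B(0;r).$$
The bodies $Q_k$ decrease with $k$, and $Q_k$ depends only on $w_1,\dots,w_k$. The following lemma is proved in the appendix.

LEMMA 6.1. *For admissible data, the following statements hold.*

(1) *We have $o\in P_{N+1}$ and $(0,x^{N+1})\in P_N$, while $t\le-\Delta_{N+1}$ on $P_{N+1}$.*

(2) *There is $\beta>0$, independent of $n$ and the $w_j$, with the following property. If $k\le N$ and $z=(t,x)\in Q_k$ satisfies $|w_j^Tx|\le\beta$ for $k\le j\le N$, then the projection of $z$ onto $P_k$ belongs to $P_{N+1}$.*

THEOREM 6.2. *Let the data be admissible with $\Delta_{N+1}>4\epsilon$, and let $r'>0$. For $H$ and $n$ sufficiently large, no randomized algorithm that is given $o$ and makes at most $N$ probes estimates the distance from $Q$ to $B((H,0);r')$ within $\epsilon$, with probability at least $2/3$, for both $Q=Q_N$ and $Q=Q_{N+1}$ and every choice of the $w_j$.*

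*Proof.* By Lemma 6.1(1), the distance for $Q_N$ is at most $\sqrt{H^2+S^2}-r-r'$, and the distance for $Q_{N+1}$ is at least $H+\Delta_{N+1}-r-r'$. For large $H$ they differ by more than $2\epsilon$.

Choose the orthonormal vectors uniformly at random, and condition on the algorithm's own randomness. Consider a fictitious run of at most $N$ probes in which the $k$th probe is answered for $Q_k$. Its $k$th line depends only on $w_1,\dots,w_{k-1}$. Given these vectors, each $w_j$ with $k\le j\le N$ is uniform on the unit sphere of a subspace of dimension at least $n-N$.

Intersect the $k$th line with $B(o;2S+r)$, a ball containing all the bodies. An endpoint $(t,x)$ of this intersection has $\|x\|\le2S+r$, so
$$\Pr\{|w_j^Tx|>\beta\}\le\frac{(2S+r)^2}{\beta^2(n-N)}.$$
There are at most $2N^2$ such events. For large $n$, none occurs with probability at least $9/10$.

In that case, Lemma 6.1(2) applies to every point $z$ of $Q_k$ on the $k$th line. Such a point has the same projection $p$ onto $P_k$, $P_N$, and $P_{N+1}$. The bodies $Q_k$, $Q_N$, and $Q_{N+1}$ therefore meet the line in the same chord, with the same normals $(z-p)/r$ at its ends. By induction, the true runs on $Q_N$ and $Q_{N+1}$ both coincide with the fictitious run, and their common answer is wrong for one of them. The two average success probabilities thus sum to at most $11/10<4/3$. □

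It remains to choose the data. In both applications at least one probe is needed, since balls of different sizes about $o$ must be distinguished. So let a successful algorithm use at most $N\ge1$ probes. By Theorem 6.2, admissible data whose bodies belong to the class under consideration must satisfy $\Delta_{N+1}\le4\epsilon$.

*Proof of Theorem* 1.1(b). Drop the index $i$, put $\kappa=D/r$, and let $r'$ be the radius prescribed for the other body. Take
$$\nu=0,\qquad S=D/8,\qquad\sigma_k=2\sqrt N\Delta_k/S.$$
Then $b_k=S/\sqrt N$, and the bodies have diameter at most $4S+2r\le D$. Condition (6.1) reduces to $\Delta_1\le S/8$.

First let the gaps decrease in equal steps from $2\Delta$ to $\Delta$, where
$$\Delta=\min\left\{\frac S{16},\frac{S^2}{256rN^2}\right\}.$$
Then $8r\sigma_k^2\le128rN\Delta^2/S^2<\Delta/N$, so (6.2) holds. Hence $\Delta\le4\epsilon$. As $S/16>4\epsilon$, this means that

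$$N\ge2^{-8}D/\sqrt{r\epsilon}.\tag{6.3}$$

Next put $\gamma=4r\sqrt N/S=32\sqrt N/\kappa$. If $\gamma\le1/2$, take $\Delta_k=(S/8)(1-\gamma)^{k-1}$. Then $\Delta_k-\Delta_{k+1}=2r\sigma_k$, so (6.2) holds again. Hence
$$4\epsilon\ge\Delta_{N+1}\ge\frac D{64}\exp\left(-\frac{64N^{3/2}}\kappa\right).$$
Since $D/\epsilon\ge2^{16}$, we get $N^{3/2}\ge2^{-7}\kappa\log(D/\epsilon)$. If instead $\gamma>1/2$, then $\sqrt N>\kappa/64$, and (6.3) gives
$$N^{3/2}\ge2^{-14}\kappa\sqrt{D/\epsilon}\ge2^{-14}\kappa\log(D/\epsilon).$$
Thus $N$ is at least a constant multiple of each term of $T_i$. □

*Proof of the lower bound in Theorem* 1.2. Take $r'=r$, $S=R/4$, $\nu=1/S$, and $\gamma=32\sqrt{r/R}\le1/2$. Set
$$\Delta_k=\sqrt{rR}\,(1-\gamma)^{k-1},\qquad\sigma_k^2=(1-\gamma)^{k-1}\quad(k\le N),$$
and use the same formula for $\Delta_{N+1}$. Then
$$8r\sigma_k^2=\frac\nu2b_k^2=\frac14(\Delta_k-\Delta_{k+1}).$$
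This gives (6.2). Summing it and using $\Delta_1\le S/8$ gives (6.1).

We check that the bodies are round. The inequality $\psi_k\le0$ describes a ball of squared radius $S^2(1+\sigma_k^2)-2S\Delta_k$. So $P_k$ is an intersection of balls of radius at most $2S$, all containing $o$ in their interiors by (A.1) below. A unit normal $u$ at $p\in P_k$ is therefore a nonnegative combination of the unit normals of the active balls, and its coefficients sum to at least one. It follows that
$$u^T(p'-p)\le-\frac{\|p'-p\|^2}{4S}\qquad(p'\in P_k),$$
that is, $P_k\subset B(p-2Su;2S)$. Since $2S+r\le R$, the body $Q_k$ is $(r,R)$-round.

Consequently $4\epsilon\ge\Delta_{N+1}\ge\sqrt{rR}\,e^{-2\gamma N}$. From $\epsilon\le r\le2^{-12}R$ we have $\sqrt{rR}/(4\epsilon)\ge(R/\epsilon)^{1/3}$. Thus
$$N\ge\frac1{192}\sqrt{\frac Rr}\,\log\frac R\epsilon.\qquad\square$$

## 7. Discussion.

The term with exponent $2/3$ expresses a balance. Reducing the error by a factor $e^\Lambda$ with steps of size $\tau$ takes about $\Lambda/\tau$ iterations. The boundary can obstruct such steps about $(D\tau/r)^2$ times. The best sum of these costs is of order $(D\Lambda/r)^{2/3}$, and section 6 shows that no other use of probes does better.

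The algorithms probe only rays issuing from interior points, whereas the lower bounds allow arbitrary lines. A separation query can be answered by one probe through the given interior point. The lower bounds therefore also hold for a worst-case separation oracle.

Our results have several limits. They assume exact probes and arithmetic and known geometric bounds. The constants have not been optimized, and we report no numerical tests. The lower bounds need high dimension, and their bodies are not ellipsoids, so they do not rule out faster methods that exploit a quadratic representation. Finally, Theorem 1.2 uses common radii $r$ and $R$. We have not proved a version in which each round body is charged only for its own ratio $R_i/r_i$.

## Appendix. The proof of Lemma 6.1.

By (6.1), for every $k\le N+1$,

$$\psi_k(o)\le-S+\Delta_1+\frac S2+\Delta_1\le-\frac S4.\tag{A.1}$$

Thus $o\in P_{N+1}$. The point $(0,x^{N+1})$ lies within $\sqrt2S$ of $o$, and for $k\le N$,
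$$\psi_k(0,x^{N+1})=-\Delta_k+\frac\nu2\sum_{j=k}^Nb_j^2\le0.$$
Since $\sigma_{N+1}=0$, we also have $\psi_{N+1}(t,x)\ge t+\Delta_{N+1}$. This proves (1).

For (2), let $p$ be the projection of $z$ onto $P_k$, so that $\|z-p\|\le r$. By (A.1), Slater's condition holds. There are therefore multipliers $\lambda_0,\dots,\lambda_k\ge0$, with $\lambda_i\psi_i(p)=0$ for $i\ge1$, such that

$$z-p=\lambda_0(p-o)+\sum_{i=1}^k\lambda_i\nabla\psi_i(p).\tag{A.2}$$

Take the inner product with $p-o$. Convexity and (A.1) give
$$2Sr\ge\sum_{i=1}^k\lambda_i(\psi_i(p)-\psi_i(o))\ge\frac S4\sum_{i=1}^k\lambda_i,$$
so $\lambda_k\le8r$.

Let $\xi_j$ and $\zeta_j$ be the components of $p$ and $z$ along $(0,w_j)$. For $i\le k\le j\le N$ we have $w_j^Tx^i=0$. Hence (A.2) gives
$$\left(1+\lambda_0+\nu\sum_{i=1}^k\lambda_i\right)\xi_j=\begin{cases}\zeta_k+\lambda_k\sigma_k,&j=k,\\ \zeta_j,&k<j\le N.\end{cases}$$
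By hypothesis $|\zeta_j|\le\beta$, and also $|\xi_j-\zeta_j|\le r$. Consequently
$$-\beta\le\xi_j\le\beta+r\min\{1,8\sigma_j\}\qquad(k\le j\le N).$$
For these $j$,

$$\begin{aligned}\psi_{j+1}(p)-\psi_j(p)&=-(\Delta_j-\Delta_{j+1})+\sigma_j\xi_j-\sigma_{j+1}\xi_{j+1}+\frac\nu2b_j^2-\nu b_j\xi_j\\&\le-(\Delta_j-\Delta_{j+1})+r\sigma_j\min\{1,8\sigma_j\}+\frac\nu2b_j^2+\beta(\sigma_j+\sigma_{j+1}+\nu b_j).\end{aligned}$$

The finitely many inequalities (6.2) are strict. We can therefore choose $\beta>0$, depending only on the numerical data, so that all these bounds are nonpositive. Then
$$\psi_{N+1}(p)\le\dots\le\psi_k(p)\le0,$$
and $p\in P_{N+1}$. □

## REFERENCES

[1] A. Auslender, R. Shefi, and M. Teboulle, *A moving balls approximation method for a class of smooth constrained minimization problems*, SIAM J. Optim., 20 (2010), pp. 3232–3259.

[2] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian, *Acceleration with a ball optimization oracle*, arXiv:2003.08078, 2020.

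[3] M. V. Dolgopolik, *The alternating direction method of multipliers for finding the distance between ellipsoids*, arXiv:2011.08933, 2020.

[4] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[5] D. Kovalev, A. Gasnikov, and G. Malinovsky, *An optimal algorithm for strongly convex min-min optimization*, preprint, 2022.

[6] G. Lan and Y. Ouyang, *Accelerated gradient sliding for structured convex optimization*, Comput. Optim. Appl., 82 (2022), pp. 361–394.

[7] A. Lin and S.-P. Han, *On the distance between two ellipsoids*, SIAM J. Optim., 13 (2002), pp. 298–308.

[8] N. Liu and B. Grimmer, *Gauges and accelerated optimization over smooth and/or strongly convex sets*, arXiv:2303.05037, 2023.

[9] A. Luner and B. Grimmer, *Performance estimation for smooth and strongly convex sets*, arXiv:2410.14811, 2024.

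[10] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 23 (2013), pp. 1092–1125.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] S. Pokutta, *Smoothness of the feasible set does not accelerate linear-oracle methods*, arXiv:2611.39621, 2026.

[14] T. Samakhoana and B. Grimmer, *Scalable projection-free optimization methods via multiradial duality theory*, arXiv:2403.13688, 2024.

[15] B. Woodworth and N. Srebro, *Lower bound for randomized first order convex optimization*, arXiv:1709.03594, 2017.
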